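# Keep Groups Small: The Best and Worst Majority Hierarchies on a Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the accuracy of a hierarchy of majority votes depends on its shape when the number of voters $k$ is fixed. It has been suggested that the smallest groups work best, and that the worst hierarchy with $t$ tiers has groups of size $k^{1/t}$ in every tier. We prove the first claim and refute the second. For every $k$, $t$ and voter accuracy, we identify the unique best hierarchy. With two tiers, groups of size $m$ beat groups of size $m'>m$ at every voter accuracy exactly when $mm'\le k$. The worst hierarchy is lopsided: with two tiers and fixed voter accuracy, its groups have size about $\sqrt{k\log k/(4I)}$, where $I$ is the Cramér rate of one vote. The $k^{1/t}$ law holds asymptotically only if the votes are almost useless or almost flawless. Our proofs track the Cramér rate through the hierarchy, following an idea that Dorner and Hardt used to compare labeling strategies.

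## 1 Introduction

Votes are often counted in stages. Districts choose delegates, committees report to boards, and tennis players win games in order to win sets. Each stage keeps the winner of a local vote and discards the margin. This loses information: with independent and equally accurate voters, a direct majority always beats a majority of majorities (Boland et al., 1989).

If stages are unavoidable, their shape still has to be chosen. Which shape loses the least, and which loses the most? Boland (1989) suggested that many small groups do better than a few large ones. Based on computations, Kao and Couzin (2019) proposed that the worst way to split $k$ voters is close to $\sqrt k$ groups of size $\sqrt k$. Böttcher and Kernell (2021) supported this square-root law and extended it to a $k^{1/t}$ law for $t$ tiers. Their argument expands the accuracy around voters who guess at random, so it does not determine what happens for informative voters.

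We answer both questions for voters of any accuracy $q\in(1/2,1)$. Let $I(q)=-\frac12\log(4q(1-q))$.

**Theorem 1 (Informal).** *The best hierarchy with $t$ tiers makes its lower tiers as small as possible, regardless of $q$. For fixed $q$ and large $k$, the worst hierarchy has upper tiers of about equal size, and bottom groups that are larger by a factor of $\log k/(2tI(q))$.*

Our starting point is the analysis of labeling budgets by Dorner and Hardt (2024). They evaluate a majority vote by the Cramér rate that it buys per label, and show that aggregation lowers this price-adjusted rate. Their comparison concerns a single round of aggregation and a growing sample. We use the rate as an exact coordinate for the quality of a vote, which lets us compose several rounds at a finite budget.

In this coordinate, a tier keeps half of the total rate that enters it, plus a surplus. The worst hierarchy minimizes these surpluses. The bottom tier is the only one that receives weak votes, and it earns a logarithmic surplus that breaks the symmetry between tiers. For the best hierarchy, we prove a single-crossing property: once many weak votes are as good as fewer strong ones, they remain better at every larger budget.

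### 1.1 Related Work

**Indirect majority systems.** Boland et al. (1989) compare direct and two-tier majorities. Berg (1997) and Berg and Paroush (1998) study the competence of hierarchies further. The basic instance of Boland's suggestion is that $n$ groups of size $m$ beat $m$ groups of size $n$ when $n>m$. To our knowledge, this swap inequality is due to Shur (2003), who worked in the language of games and sets. We use it as Lemma 4 and claim no novelty for it, although we include a proof. It only compares hierarchies with the same tier sizes, and is the boundary case $mm'=k$ of our Theorem 2.

**The square-root law.** Böttcher and Kernell (2021) state on heuristic grounds that the smallest groups give the best two-tier system. Theorem 3 proves this and extends it to any number of tiers. They also state the $k^{1/t}$ law as an asymptotic theorem for all $q\in(1/2,1)$, deriving it from the slope of the accuracy at $q=1/2$. That slope is symmetric in the tier sizes, but the accuracy is not. Theorem 4 confirms their conclusion when $q\to1/2$ fast enough, and shows that it fails for every fixed $q$.

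**Error exponents in trees.** Tay et al. (2009) study first-order error exponents in trees of bounded height. Kanoria and Montanari (2011) show that, with binary messages, the log error in deep $m$-ary trees grows at best by a factor of $(m+1)/2$ per level. This is the leading term in our Lemma 1. For fixed $q$, all hierarchies with $t$ large tiers share the same first-order exponent, so finding the worst one requires the next term.

**Quantity and quality.** Karotkin and Paroush (2003) study the tradeoff between the size of a committee and the competence of its members. Dorner and Hardt (2024) show that single labels beat majority labels for comparing two classifiers on a large budget. We take from them the comparison of Cramér rates at equal cost, as well as an expansion of the majority function. They do not consider the design of hierarchies.

## 2 Formal Setup

We have an odd *budget* of $k$ independent binary votes, each correct with probability $q\in(1/2,1)$. For odd $m$, let $M_m(q)$ be the probability that the majority of $m$ such votes is correct. The function $M_m$ is a strictly increasing bijection of $(1/2,1)$.

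A *hierarchy* with $t\ge2$ tiers is a vector $\mathbf m=(m_1,\dots,m_t)$ of odd integers $m_j\ge3$ with product $k$. The votes are split into groups of size $m_1$, the resulting majorities are split into groups of size $m_2$, and so on. The accuracy after $j$ tiers is
$$q_j=M_{m_j}(q_{j-1}),\qquad q_0=q,$$
and we write $\mathrm{Acc}_q(\mathbf m)=q_t$. A *best* or *worst* hierarchy maximizes or minimizes $\mathrm{Acc}_q$ for given $k$, $t$ and $q$.

Asymptotic laws for tier sizes require $k$ to have enough divisors. We call a sequence of odd budgets $k\to\infty$ *rich* if, for all real $x_1,\dots,x_t\to\infty$ with product $k$, there are hierarchies with budget $k$ and $m_j\sim x_j$ for all $j$. For example, the powers of $15$ are rich (Appendix B). A sequence of hierarchies is *balanced* if $m_j\sim k^{1/t}$ for all $j$. The $k^{1/t}$ law asserts that the worst hierarchy is balanced.

All logarithms are natural, and $\asymp$ denotes equality up to constant factors.

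## 3 Parameterizing Votes by Their Rate

By Cramér's theorem, $1-M_n(q)=e^{-nI(q)+o(n)}$. The *rate* $I$ is an increasing bijection from $(1/2,1)$ to $(0,\infty)$. We write $u=I(q)$ and $u_j=I(q_j)$, so ranking hierarchies by accuracy is the same as ranking them by $u_t$.

### 3.1 The Surplus of a Tier

For $m=2r+1$, set
$$b_i=4^{-i}\binom{2i}{i},\qquad c_m=m\,b_r,\qquad Q_r(z)=c_m\sum_{i=0}^r\frac{b_i\,z^i}{r+1+i}.$$
The next two lemmas describe the effect of a single tier and are proven in Appendix B.

**Lemma 1.** *With $z=4q(1-q)=e^{-2u}$, we have $4M_m(q)(1-M_m(q))=z^{r+1}Q_r(z)$ and $Q_r(1)=1$. Consequently,*
$$I(M_m(q))=\frac{mu}{2}\bigl(1+\delta_m(u)\bigr),\qquad \delta_m(u):=\frac1m\Bigl(1+\frac{L_m(u)}{u}\Bigr),$$
*where $L_m(u):=-\log Q_r(e^{-2u})\ge0$. Moreover, $I(M_m(q))\le mu$.*

We call $\delta_m(u)$ the *surplus*. Applying the lemma to each tier gives
$$u_t=\frac{ku}{2^t}\prod_{j=1}^t\bigl(1+\delta_{m_j}(u_{j-1})\bigr).\tag{1}$$
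The first factor is the same for all hierarchies that we compare. To control the others, we need estimates that are uniform in $u$.

**Lemma 2.** *There is an absolute constant $C$ such that for all odd $m\ge3$ and $u>0$, with $y=m\min(u,1)$,*
$$\Bigl|L_m(u)-\tfrac12\log(1+y)\Bigr|\le C\qquad\text{and}\qquad \delta_m(u)\ge\frac1{24(1+y)}.$$

For fixed $u$, the logarithm is the familiar correction of Bahadur and Rao (1960).

### 3.2 Trading Quantity for Quality

We next let the number of votes vary continuously. The classical identity $M_m'(q)=c_mz^r$ (Boland et al., 1989) and the substitution $2q-1=\sqrt{1-e^{-2u}}$ give $2M_m(q)-1=\Psi_m(u)$, where
$$\Psi_a(u)=\int_0^uf_a(s)\,ds,\qquad f_a(s)=\frac{c_a\,e^{-as}}{\sqrt{e^{2s}-1}}.\tag{2}$$
For real $a>0$, we choose $c_a$ to make $f_a$ a probability density on $(0,\infty)$, and define $M_a$ by $2M_a(q)-1=\Psi_a(I(q))$. The number of votes is then the parameter of an exponential family. The quantity
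$$w_a(u):=\frac{a\,\partial_a\Psi_a(u)}{f_a(u)}$$
is the rate that we can give up, per unit increase of $\log a$, without changing the accuracy of the majority.

**Lemma 3.** *For every $u>0$, we have $\partial_aw_a(u)>0$.*

The proof, in Appendix C, uses a first-order differential equation for $w_a$. The lemma yields the single-crossing property.

**Proposition 1.** *Let $\rho>1$, $0<a<a'$ and $p,p'\in(1/2,1)$. If $M_{\rho a}(p)\ge M_a(p')$, then $M_{\rho a'}(p)>M_{a'}(p')$.*

*Proof.* For $s\in[1,\rho]$, define $U(s)$ by $\Psi_{sa}(U(s))=\Psi_a(I(p'))$. Then $U(1)=I(p')$, and the assumption gives $U(\rho)\le I(p)$. Implicit differentiation yields $sU'(s)=-w_{sa}(U(s))$. By Lemma 3,
$$s\frac{d}{ds}\Psi_{sa'}(U(s))=f_{sa'}(U(s))\,\bigl[w_{sa'}(U(s))-w_{sa}(U(s))\bigr]>0.$$
Thus $\Psi_{a'}(I(p'))<\Psi_{\rho a'}(U(\rho))\le\Psi_{\rho a'}(I(p))$. ∎

Suppose that votes of accuracy $p'$ cost $\rho$ times as much as votes of accuracy $p$. The proposition says that a single budget at which the cheap votes win settles all larger budgets. The swap inequality supplies such a budget.

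**Lemma 4 (see Shur, 2003).** *For odd $3\le m<m'$ and $q\in(1/2,1)$, we have $M_{m'}(M_m(q))>M_m(M_{m'}(q))$.*

Appendix D contains a proof.

## 4 Proofs of the Main Theorems

### 4.1 The Best Hierarchy

**Theorem 2.** *Let $3\le m<m'<k$ be divisors of the odd budget $k$. Then*
$$\mathrm{Acc}_q(m,k/m)>\mathrm{Acc}_q(m',k/m')\quad\text{for all }q\in(1/2,1)$$
*if and only if $mm'\le k$.*

*Proof.* Set $p=M_m(q)$, $p'=M_{m'}(q)$ and $\rho=m'/m$. Lemma 4 states that $M_{\rho m}(p)>M_m(p')$, which is the claim for $k=mm'$. If $k>mm'$, Proposition 1 with $a=m$ and $a'=k/m'$ gives $M_{k/m}(p)>M_{k/m'}(p')$, as required.

Conversely, let $q\to1$. Each $L_m$ is bounded, so by (1) the hierarchy $(m,k/m)$ satisfies $u_2/u\to(k+1+m+k/m)/4$. We have
$$\Bigl(m+\frac km\Bigr)-\Bigl(m'+\frac k{m'}\Bigr)=(m'-m)\Bigl(\frac k{mm'}-1\Bigr).$$
If $mm'>k$, this is negative, and the larger groups win for $q$ close to $1$. ∎

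In particular, accuracy strictly decreases in the group size up to $\sqrt k$. The two-tier comparison also determines the optimum for any number of tiers.

**Theorem 3.** *Let $k=p_1\cdots p_d$ with odd primes $p_1\le\dots\le p_d$, and let $2\le t\le d$. For every $q\in(1/2,1)$, the unique best hierarchy is*
$$(p_1,\ \dots,\ p_{t-1},\ p_t\cdots p_d).$$

*Proof.* Let $\mathbf m$ be a best hierarchy, fix $j<t$, and let $p$ be the smallest prime factor of $m_jm_{j+1}$. Suppose that $p<m_j$. Since $p\le m_{j+1}$, Theorem 2 applies to the budget $m_jm_{j+1}$ and the accuracy $q_{j-1}$. It shows that replacing $(m_j,m_{j+1})$ by $(p,m_jm_{j+1}/p)$ strictly increases $q_{j+1}$. This also increases $q_t$, a contradiction.

Hence, for each $j<t$, the size $m_j$ is a prime that does not exceed any prime factor of $m_{j+1}$. Only the stated hierarchy has this property. ∎

### 4.2 The Worst Hierarchy

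By Lemma 4, a worst hierarchy satisfies $m_1\ge\dots\ge m_t$. These inequalities can be strict even when $k$ is a perfect power. For $k=225$ and $q=0.8$, nine groups of $25$ are less accurate than $15$ groups of $15$ (Appendix A). The next theorem gives the general picture.

**Theorem 4.** *Fix $t\ge2$ and let $k\to\infty$ along a rich sequence. Let $q=q(k)\in(1/2,1)$ be arbitrary, let $u=I(q)$, and let $\mathbf m$ be a worst hierarchy.*

*(a) Suppose that $ku\to\infty$, and set*
$$K=k\min(u,1),\qquad\theta=1+\frac{\log K}{2tu},\qquad n=(k/\theta)^{1/t}.$$
*Then $m_1\sim\theta n$ and $m_2\sim\dots\sim m_t\sim n$. The resulting rate is*
$$u_t=\frac{ku}{2^t}\Bigl(1+\frac{t+o(1)}n\Bigr).$$

*(b) The worst hierarchy is balanced if and only if $\min\bigl(ku,\ (\log k)/u\bigr)\to0$.*

For fixed $q$ and $t=2$, part (a) gives $m_1\sim\sqrt{k\log k/(4I(q))}$. For $u=k^{-\alpha}$ with $0<\alpha<1$, the upper tiers have size $k^{(1-\alpha)/t+o(1)}$, so even the exponent $1/t$ fails.

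Both regimes in part (b) are degenerate. If $ku\to0$, the accuracy of a direct majority of all $k$ votes tends to $1/2$. If $u/\log k\to\infty$, then with high probability no vote is wrong.

*Proof of (a).* Let $v=\min(u,1)$, so that $K=kv\to\infty$. For large $K$, we have $1\le\theta v\le1+\log K$. As $n^t=K/(\theta v)$, both $n$ and $\theta nv$ are of the form $K^{1/t+o(1)}$. For any hierarchy, write $\delta^{(j)}=\delta_{m_j}(u_{j-1})$.

We first evaluate a candidate. By richness, there are hierarchies with $m_1\sim\theta n$ and $m_j\sim n$ for $j\ge2$. For these, Lemma 2 gives $L_{m_1}(u)\sim(\log K)/(2t)$, and therefore
$$\delta^{(1)}\sim\theta/m_1\sim1/n.$$
For $j\ge2$, we have $u_{j-1}\ge u_1\ge m_1v/2=K^{1/t+o(1)}$, whereas $L_{m_j}(u_{j-1})=O(\log K)$. Thus $\delta^{(j)}\sim1/m_j\sim1/n$. The product in (1) equals $1+(t+o(1))/n$.

Now let $\mathbf m$ be a worst hierarchy. Its product is no larger, so
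$$\sum_{j=1}^t\delta^{(j)}\le\frac{t+o(1)}n.\tag{3}$$
The second bound in Lemma 2 then gives $1+m_1v\ge n/(24t+o(1))$. By the first bound, $L_{m_1}(u)\ge(1-o(1))(\log K)/(2t)$. It follows that $\delta^{(1)}\ge(1-o(1))\theta/m_1$. For the other tiers we use $\delta^{(j)}\ge1/m_j$.

Set $x_1=\theta n/m_1$ and $x_j=n/m_j$ for $j\ge2$. These numbers have product one, and by (3) their sum is at most $t+o(1)$. Hence
$$\sum_{j=1}^t(x_j-1-\log x_j)\le o(1).$$
Each summand is nonnegative and tends to zero only if $x_j\to1$. This gives the tier sizes, and the calculation for the candidate gives $u_t$. ∎

*Proof of (b).* Subsequences of rich sequences are rich, so we may assume that $ku\to\lambda\in[0,\infty]$.

If $\lambda=\infty$, part (a) shows that $\mathbf m$ is balanced exactly when $(\log K)/u\to0$. This forces $u\to\infty$, and is therefore equivalent to $(\log k)/u\to0$.

If $\lambda<\infty$, the minimum in (b) tends to $\lambda$. It remains to show that $\mathbf m$ is balanced for $\lambda=0$ and not balanced for $0<\lambda<\infty$. Errors are no longer rare in this regime, and we treat it with a Gaussian approximation of (2) in Appendix E. ∎

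## 5 Conclusion

For independent voters of equal accuracy, a designer who must aggregate in stages should keep the early stages small and leave the large vote for last. No knowledge of the voters' accuracy is needed. The same advice applies to iterated medians such as the remedian (Rousseeuw and Bassett, 1990), whose distribution function is the same composition of majority functions.

The worst hierarchy does depend on the voters' accuracy, and the slope at $q=1/2$ does not identify it. We note that for fixed $q$, the worst and the balanced hierarchy differ only in the second-order term of the log error. Both are very accurate when $k$ is large.

Several questions remain. First, when $kI(q)$ has a positive finite limit, we show that the worst hierarchy is not balanced, but we do not locate it. Second, we do not know whether two-tier accuracy always has a single local minimum as a function of the group size. Third, our results assume independence and equal group sizes within each tier. With correlated votes, grouping can improve accuracy (Kao and Couzin, 2019), and the best shape may be different.

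## A A Counterexample with 225 Votes

Let $q=0.8$ and $e_m=1-M_m(q)$. Summing the binomial tails gives $e_{15}<4.24\cdot10^{-3}$ and $3.69\cdot10^{-4}<e_{25}<3.70\cdot10^{-4}$. By a union bound,
$$1-\mathrm{Acc}_q(15,15)\le\binom{15}{8}e_{15}^8<6.8\cdot10^{-16}.$$
Counting only outcomes with exactly five wrong groups,
$$1-\mathrm{Acc}_q(25,9)\ge\binom95e_{25}^5(1-e_{25})^4>8.5\cdot10^{-16}.$$

## B Details on the Parameterization

*Proof of Lemma 1.* Let $x=2q-1$, so that $z=1-x^2$, and let $F=2M_m(q)-1$. We use two known identities:
$$\frac{dF}{dx}=c_mz^r,\qquad F=x\sum_{i=0}^rb_iz^i.$$
The first is from Boland et al. (1989). The second is the additive recursion of Dorner and Hardt (2024). Together they give
$$\frac{d}{dz}(1-F^2)=\frac Fx\,\frac{dF}{dx}=c_m\sum_{i=0}^rb_iz^{r+i}.$$
Since $1-F^2=4M_m(1-M_m)$ vanishes at $z=0$, integration gives $1-F^2=z^{r+1}Q_r(z)$. Letting $z\to1$ shows that $Q_r(1)=1$, and taking logarithms gives the formula for the rate.

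As $Q_r$ has positive coefficients, $z^r\le Q_r(z)\le1$. Thus $0\le L_m(u)\le(m-1)u$, and the upper bound is equivalent to $I(M_m(q))\le mu$. ∎

Up to normalization, the coefficients of $Q_r$ form the integer array that appears in Shur (2003).

*Proof of Lemma 2.* The $i$-th coefficient of $Q_r$ lies between $b_rb_i$ and $2b_rb_i$, and $b_i\asymp(1+i)^{-1/2}$. Hence
$$Q_r(e^{-2u})\asymp m^{-1/2}S,\qquad S=\sum_{i=0}^r(1+i)^{-1/2}e^{-2ui}.$$
Let $N=\min(r+1,\max(1,1/u))$. The terms with $i<N$ have $ui\le1$, so $S$ is at least a constant times $\sqrt N$. Also, $S\le2\sqrt{r+1}$ and
$$S\le1+\int_0^\infty s^{-1/2}e^{-2us}\,ds=1+O(u^{-1/2}).$$
Thus $S\asymp\sqrt N$. As $N/m\asymp1/(1+y)$, the first bound follows.

For the second bound, if $u\ge1$ then $\delta_m(u)\ge1/m=1/y$. Let $u<1$, so that $y=mu$. The coefficients of $Q_r$ are decreasing and sum to one, and the last is $b_r^2\ge1/(4r)$. Those with $i\ge r/2$ therefore sum to at least $1/8$. Using $r\ge m/3$,
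$$L_m(u)\ge1-Q_r(e^{-2u})\ge\frac{1-e^{-y/3}}8\ge\frac{y}{8(3+y)}.$$
The claim follows from $\delta_m(u)\ge L_m(u)/y$. ∎

*Powers of 15 are rich.* Fix $\eta>0$. As $\log3/\log5$ is irrational, there is a $D\ge1$ such that every number in $[1,15]$ is within a factor $1+\eta$ of some $3^i5^l$ with integers $|i|,|l|\le D$. For $j<t$, approximate $x_j$ by such a number times a power of $15$, and call the result $m_j$. Set $m_t=k/(m_1\cdots m_{t-1})$.

Every $m_j$ is then within a factor $(1+\eta)^t$ of $x_j$. The exponents of $3$ and $5$ in $m_j$ are $\log_{15}x_j+O(tD)$, so they are eventually positive. Letting $\eta\to0$ slowly completes the argument. ∎

## C Proving Lemma 3

We drop the index $a$ and use primes for derivatives in $u$. Let $\mu$ be the mean of $f$, and let $g(u)=1/(1-e^{-2u})$. Then
$$f'=-(a+g)f,\qquad\partial_af=(\mu-u)f.$$
The function $g$ is decreasing, and $ug(u)$ is strictly increasing. Differentiating $fw=a\,\partial_a\Psi$ in $u$ gives
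$$w'=(a+g)w+a\mu-au.\tag{4}$$
We use the following observation twice.

$(\ast)$ *If $h$ tends to zero at $0$ and $\infty$, and $h'/f$ is strictly decreasing, then $h>0$ on $(0,\infty)$.*

Indeed, $h'$ must change sign, and it can do so only once, from positive to negative.

To check the boundary conditions, note that $\partial_af$ and $\partial_a^2f$ are polynomials in $u$ times $f$, and both integrate to zero. Thus $\partial_a\Psi$ and $\partial_a^2\Psi$ are $O(\sqrt u)$ at zero and decay exponentially at infinity. It follows that $uf$, $fw$ and
$$f\,\partial_aw=\partial_a(fw)-(\mu-u)fw$$
all tend to zero at both ends.

**Step 1: $e(u):=u-w(u)$ is positive.** With $A=1-a\mu$, equation (4) gives
$$(fe)'=(A-ug)f.\tag{5}$$
By $(\ast)$, $fe>0$.

**Step 2: $e$ is strictly increasing.** Let $R=(ug-A)/(a+g)$. Then (5) reads $e'=(a+g)(e-R)$. If $R(u)\le0$, Step 1 gives $e'(u)>0$.

If $R(u)>0$, then $R$ is strictly increasing on $[u,\infty)$, because its numerator is positive and increasing while its denominator decreases. Integrating (5),
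$$f(u)e(u)=\int_u^\infty R(s)\,(-f'(s))\,ds>R(u)f(u).$$
Again $e'(u)>0$.

**Step 3: $\partial_aw$ is positive.** Differentiating (4) in $a$ and multiplying by $f$ gives
$$(f\,\partial_aw)'=\bigl(\partial_a(a\mu)-e(u)\bigr)f.$$
The bracket is strictly decreasing in $u$ by Step 2, so $(\ast)$ finishes the proof. ∎

## D Proving Lemma 4

Write $m=2l+1$ and $m'=2r+1$ with $1\le l<r$. Let $H=M_{m'}\circ M_m-M_m\circ M_{m'}$, so that $H(1/2)=H(1)=0$. The chain rule and Lemma 1 give
$$H'(q)=c_mc_{m'}\,z^{rl+r+l}\bigl(Q_l(z)^r-Q_r(z)^l\bigr).$$
Thus $H'$ has the sign of $\Delta(z)=r\log Q_l(z)-l\log Q_r(z)$.

Let $\alpha_i=b_i/(r+1+i)$ for $0\le i\le r$, and $\beta_j=b_j/(l+1+j)$ for $0\le j\le l$. Then $zQ_lQ_r\Delta'$ is a positive multiple of $\sum_sd_sz^s$, where
$$d_s=\sum_{i+j=s}(rj-li)\,\alpha_i\beta_j.$$
Clearly $d_0=d_{r+l}=0$. We determine the other signs using
$$\frac{\alpha_i}{\alpha_{i-1}}=\Bigl(1-\frac1{2i}\Bigr)\Bigl(1-\frac1{r+1+i}\Bigr)\tag{6}$$
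and its analogue for $\beta$.

*Case $1\le s\le l$.* The ratios $\phi_i=\alpha_i/\beta_i=(l+1+i)/(r+1+i)$ lie in $(l/r,1)$. Exchanging $i$ and $j$ in the negative terms gives
$$d_s=\sum_{i+j=s}j\,(r\phi_i-l\phi_j)\,\beta_i\beta_j>0.$$

*Case $l\le s\le r$.* Here $d_s$ has the sign of $(r+l)E_s-ls$, where $E_s$ is the mean of $j\in\{0,\dots,l\}$ under weights proportional to $\alpha_{s-j}\beta_j$. For $s<r$, the ratio $\alpha_{s+1-j}/\alpha_{s-j}$ decreases in $j$ by (6), so $E_{s+1}\le E_s$. Hence $(r+l)E_s-ls$ is strictly decreasing in $s$.

*Case $r\le s<r+l$.* Put $\nu=r+l-s\in\{1,\dots,l\}$ and $\psi_i=\alpha_{r-i}/\beta_{l-i}$ for $0\le i\le l$. By (6), $\psi_i$ decreases in $i$. Counting both indices from the top,
$$d_s=\sum_{i+j=\nu}(li-rj)\,\psi_i\,\beta_{l-i}\beta_{l-j}<\frac l2\sum_{i+j=\nu}(i-j)(\psi_i-\psi_j)\,\beta_{l-i}\beta_{l-j}\le0.$$
The strict inequality replaces $rj$ by $lj$ and then symmetrizes.

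The coefficients $d_s$ therefore change sign exactly once, from positive to negative. By Descartes' rule of signs, $\Delta$ first increases and then decreases on $(0,\infty)$. Since $H(1/2)=H(1)$, it takes both signs on $(0,1)$. As $\Delta(1)=0$, there is a $z_0\in(0,1)$ with $\Delta<0$ on $(0,z_0)$ and $\Delta>0$ on $(z_0,1)$.

Since $z$ decreases in $q$, the function $H$ first increases and then decreases on $(1/2,1)$. It vanishes at both ends, so it is positive in between. ∎

## E Completing the Proof of Theorem 4

Assume that $ku\to\lambda<\infty$, and set $n=k^{1/t}$. By the last claim of Lemma 1, every hierarchy satisfies
$$m_ju_{j-1}\le\frac{ku}{m_{j+1}\cdots m_t}.\tag{7}$$

**A Gaussian approximation.** For $m=2r+1$, let $\kappa_m=\frac\pi2c_m^2$ and $\epsilon_m=\log(\kappa_m/m)$. Wallis' product gives
$$\epsilon_m=-\sum_{i>r}\log\Bigl(1-\frac1{4i^2}\Bigr)=\frac1{2m}+O(m^{-2}).$$
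In particular, $\epsilon_m>0$, $\epsilon_m\asymp1/m$ and $\kappa_m=m+\frac12+O(1/m)$. Now compare
$$f_m(s)=\frac{c_m\,e^{-(m+1/2)s}}{\sqrt{2\sinh s}}\qquad\text{with}\qquad\frac d{ds}\operatorname{erf}\sqrt{\kappa_ms}=\frac{c_m\,e^{-\kappa_ms}}{\sqrt{2s}}.$$
Their ratio is $\exp(O(s/m+s^2))$. As long as $mv$ is bounded, it follows that
$$\Psi_m(v)=\operatorname{erf}(\sqrt{\kappa_mv})\,\bigl(1+O(v/m)\bigr).\tag{8}$$

For the lower tiers, we use $u_j=-\frac12\log(1-\Psi_{m_j}(u_{j-1})^2)$ and the expansion $\operatorname{erf}(\sqrt y)^2=\frac4\pi y\,(1-\frac23y+O(y^2))$. Whenever $m_ju_{j-1}\to0$, these give
$$\log u_j=\log\Bigl(\frac2\pi m_ju_{j-1}\Bigr)+\epsilon_{m_j}-\gamma\kappa_{m_j}u_{j-1}+O\Bigl((m_ju_{j-1})^2+\frac{u_{j-1}}{m_j}\Bigr),\tag{9}$$
where $\gamma=\frac23-\frac2\pi>0$.

For the top tier, define $Y$ by $2q_t-1=\operatorname{erf}\sqrt Y$. A worst hierarchy minimizes $Y$. The derivative of $\log\operatorname{erf}\sqrt Y$ with respect to $\log Y$ is bounded away from zero for bounded $Y$. Whenever $u_{t-1}/m_t\to0$, equations (7) and (8) thus give
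$$\log Y=\log(m_tu_{t-1})+\epsilon_{m_t}+O(u_{t-1}/m_t).\tag{10}$$
Finally, let $B=\log((2/\pi)^{t-1}ku)$, which does not depend on the hierarchy.

**The case $\lambda=0$.** By (7), equations (9) and (10) apply uniformly to all hierarchies. In each of them, the terms after $\epsilon_{m_j}$ are $O(ku/m_t)=o(\epsilon_{m_t})$. Summing (9) over $j<t$ and adding (10),
$$\log Y=B+(1+o(1))\sum_{j=1}^t\epsilon_{m_j}.$$
Balanced hierarchies exist by richness, and for them the sum is $(t+o(1))/(2n)$. A worst hierarchy must therefore have $m_j\to\infty$ for all $j$, and $\sum_jn/m_j\le t+o(1)$. The numbers $n/m_j$ have product one, so they all tend to one, as in the proof of part (a).

**The case $\lambda>0$.** Fix $s\in\mathbb R$ and consider hierarchies with $m_j\sim ne^s$ for $j<t$ and $m_t\sim ne^{-(t-1)s}$. These exist by richness. By (7), $m_ju_{j-1}=O(n^{j-t})$. In (9) and (10), all terms after $\epsilon_{m_j}$ are then $O(n^{-2})$, except for
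$$\gamma\kappa_{m_{t-1}}u_{t-2}\sim\frac{\xi}{2m_t},\qquad\xi:=2\gamma(2/\pi)^{t-2}\lambda>0.$$
Summing as before,
$$2n(\log Y-B)\to h(s):=(t-1)e^{-s}+(1-\xi)e^{(t-1)s}.$$
Since $h'(0)=-(t-1)\xi<0$, there is an $s>0$ with $h(s)<h(0)$. The corresponding hierarchies are eventually less accurate than any balanced sequence of hierarchies. Hence the worst hierarchy is not balanced. ∎
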